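# Generalized Continuation Makes Amplitude Based Gradient Descent Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phase retrieval from $m\approx\delta n$ Gaussian measurements by gradient descent on the $\ell_2$-regularized amplitude loss. The loss is fixed. Only the step size and the regularization parameter vary, following a schedule that depends neither on the data nor on $n$. We prove that such schedules reproduce, to any accuracy, the output of every first-order method that respects the symmetries of the problem, including Bayes-optimal approximate message passing. This holds for Nesterov's method with any fixed momentum, and for plain gradient descent when the regularizer is centered at the initial estimate. We obtain the best attainable error at every noise level. For noiseless complex signals the recovery threshold is $m\approx 2.027n$, which no such first-order method can improve. The same results hold for the truncated, reweighted and smoothed amplitude losses.

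## 1. Motivation

In phase retrieval, a real or complex signal $\mathbf x_*$ of dimension $n$ is observed through
$$y_a=|(\mathbf A\mathbf x_*)_a|+w_a,\qquad a=1,\dots,m .$$
A popular approach is to run a gradient method on
$$L(\mathbf x)+\frac\mu2\|\mathbf x\|^2,\qquad L(\mathbf x)=\frac{n}{2m}\sum_{a=1}^m\big(y_a-|(\mathbf A\mathbf x)_a|\big)^2. \tag{1}$$
For Gaussian $\mathbf A$ and $\mu=0$, such methods are known to succeed when $m/n$ exceeds a sufficiently large constant (Zhang & Liang, 2016; Wang et al., 2017; 2018).

Ma, Xu and Maleki (2018) designed a message passing algorithm for (1), called AMP.A, and found that the regularizer is useful even without noise. They let $\mu$ change at every iteration, an idea they called *generalized continuation*. For one particular schedule they obtained the threshold $m/n>64/\pi^2-4\approx2.48$ for complex signals. They left open how much continuation can gain in general, and hoped that their analysis would inform the gradient methods used in practice.

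Bayes-optimal approximate message passing (AMP) has since become the benchmark. Its threshold is about $1.13$ for real signals and $2.027$ for complex signals (Barbier et al., 2019; Maillard et al., 2020). It can be analyzed from spectral and random starts (Mondelli & Venkataramanan, 2021; Chen, Shen & Xu, 2026), and it is optimal among first-order methods (Celentano, Montanari & Wu, 2020; Montanari & Wu, 2022). It uses nonlinearities derived from the measurement model, together with Onsager corrections.

Gradient descent has appeared to be weaker. Its dynamics have exact asymptotic descriptions (Celentano, Cheng & Montanari, 2021; Chen & Shen, 2025), but recovery guarantees still need a sufficiently large sampling ratio (Kovačević et al., 2026). Physics calculations place the threshold of gradient flow far above that of AMP (Sarao Mannelli et al., 2020). In a related model they find that momentum does not move the threshold (Sarao Mannelli & Urbani, 2021). This leaves three questions.

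- **Q.1** How much can generalized continuation gain?
- **Q.2** Is the gap between gradient descent on (1) and Bayes-optimal AMP intrinsic?
- **Q.3** Which of the competing amplitude losses can reach the lowest error?

We answer all three. Continuation gains everything that first-order methods can gain, the gap closes, and the choice of loss makes no difference.

The closest precedents we know obtain optimality or universality by designing the objective, either the loss (Advani & Ganguli, 2016) or the network being trained (Abbe & Sandon, 2020). Here the objective is given, and we choose two real numbers per iteration.

## 2. The Algorithms

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, identified with $\mathbb R^d$ for $d\in\{1,2\}$, and write $p\cdot p'=\mathrm{Re}(\bar pp')$. A *standard Gaussian* has law $\mathcal N(0,I_d/d)$. A function $f$ is *equivariant* if $f(Op_1,\dots,Op_k,y)=Of(p_1,\dots,p_k,y)$ for all $O\in O(d)$. For $d=2$ this group consists of phase rotations, possibly combined with conjugation.

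Fix $\delta>1$ and let $m=\lceil\delta n\rceil$. The entries of $\sqrt n\mathbf A$ are independent standard Gaussians, and $\|\mathbf x_*\|^2=n$. The $w_a$ are independent $\mathcal N(0,\sigma_w^2)$ with $\sigma_w\ge0$. We write $Z$ for a standard Gaussian and $Y=|Z|+w$.

Put $\mathbf A^\dagger=\frac nm\mathbf A^{\mathsf H}$. We allow any search direction of the entrywise form
$$\nabla L(\mathbf x)=\mathbf A^\dagger\varphi(\mathbf A\mathbf x,\mathbf y),\qquad \varphi(p,y)=p-\psi(p,y).$$

**Assumption 1.** The function $\psi$ is Borel and equivariant, and:

1. $|\psi(p,y)|\le C(1+|y|)$;
2. for each $y$, $\psi$ is continuous at $(p,y)$ for almost every $p$;
3. if $y\ne y'$, then $\psi(\cdot,y)$ and $\psi(\cdot,y')$ are not equal almost everywhere.

When $\sigma_w=0$, only $y>0$ needs to be considered.

The loss (1) corresponds to $\psi=yp/|p|$, with no smoothing. The smoothed version $yp/\sqrt{|p|^2+\epsilon}$ also qualifies. In the noiseless case, so do the truncated and reweighted amplitude gradients of Wang et al. (2017; 2018).

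Fix any $\bar\eta>0$. A *schedule* is a finite deterministic list $(\eta_t,\mu_t)_{t<T}$ with $0<\eta_t\le\bar\eta$ and $\mu_t\ge0$, which does not depend on $n$. Our first algorithm is Nesterov's method on (1), with any fixed momentum $\beta\in(0,1)$ and $\mathbf x^{-1}=\mathbf x^0$:
$$\mathbf z^t=\mathbf x^t+\beta(\mathbf x^t-\mathbf x^{t-1}),\qquad \mathbf x^{t+1}=\mathbf z^t-\eta_t\big[\nabla L(\mathbf z^t)+\mu_t\mathbf z^t\big]. \tag{2}$$
The second is plain gradient descent with the regularizer centered at $\mathbf x^0$, as in the modified Landweber iteration of Scherzer (1998):
$$\mathbf x^{t+1}=\mathbf x^t-\eta_t\big[\nabla L(\mathbf x^t)+\mu_t(\mathbf x^t-\mathbf x^0)\big]. \tag{3}$$

We normalize $\|\mathbf x^0\|^2=n$. Every method below commutes with a global phase, so we may assume $\mathbf x_*^{\mathsf H}\mathbf x^0\ge0$. We consider two initializations.

**(I) Independent.** The vector $\mathbf x^0$ is independent of $(\mathbf A,\mathbf w)$, and $\mathbf x_*^{\mathsf H}\mathbf x^0/n=\alpha\in(0,1)$. We set $g=0$.

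**(S) Spectral.** The vector $\mathbf x^0$ is the top eigenvector of $\mathbf D=\mathbf A^\dagger\,\mathrm{diag}(\mathcal T(\mathbf y))\mathbf A$, computed from the same measurements. Here $\mathcal T$ is bounded and Lipschitz, and $\mathcal T(Y)$ attains a positive maximum with positive probability. We assume that for some $\theta>\max\mathcal T$, the variable $g=\mathcal T(Y)/(\theta-\mathcal T(Y))$ satisfies
$$\mathbb E[g(|Z|^2-1)]=1/\delta,\qquad \mathbb E g^2<1/\delta. \tag{4}$$
This is the usual condition for the spectral method to be informative. We write $\alpha$ for the limit of $\mathbf x_*^{\mathsf H}\mathbf x^0/n$.

**Definition 1.** A *first-order method* starts with the vector $\mathbf x^0$ and performs finitely many operations of the following types, none depending on $n$:

- form a real linear combination of available vectors in $\mathbb F^n$;
- multiply an available vector by $\mathbf A$ or $\mathbf A^\dagger$;
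- form $f(\mathbf u_1,\dots,\mathbf u_k,\mathbf y)$ entrywise from available vectors in $\mathbb F^m$, where $f$ is continuous, equivariant and of at most linear growth.

It outputs a vector $\hat{\mathbf x}\in\mathbb F^n$.

These are the methods of Celentano, Montanari and Wu (2020) that assume no structure in the signal. With Onsager coefficients set to their limits, they include smoothed AMP.A and Bayes-optimal AMP for a Gaussian prior.

## 3. Main Results

All three theorems hold under Assumption 1, for either algorithm and either initialization.

### 3.1 Universality of continuation

**Theorem 1 (universality).** *For every first-order method with output $\hat{\mathbf x}$ and every $\epsilon>0$, there is a schedule such that*
$$\lim_{n\to\infty}\mathbb P\Big(\tfrac1n\|\mathbf x^T-\hat{\mathbf x}\|^2\le\epsilon\Big)=1 .$$

By rotational invariance of $\mathbf A$, the same schedule works for every signal.

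### 3.2 Optimal error and recovery threshold

Let $\mathrm{MSE}(\mathbf x)=\min_{|c|=1}\|\mathbf x-c\,\mathbf x_*\|^2/n$. For $q\in(0,1)$, write $Z=\omega+\sqrt{1-q}\,\xi$, where $\omega/\sqrt q$ and $\xi$ are independent standard Gaussians. Define
$$I(q)=\frac{\mathbb E\big|\mathbb E[Z\mid\omega,Y]-\omega\big|^2}{(1-q)^2}.$$
Let $\gamma=\alpha^2/(1-\alpha^2)$ in case (I), and $\gamma=0$ in case (S). The state evolution of Bayes-optimal AMP (Rangan, 2011) is
$$q_0=\alpha^2,\qquad \frac{q_{k+1}}{1-q_{k+1}}=\gamma+\delta I(q_k). \tag{5}$$

**Theorem 2 (optimal error).** *The sequence $q_k$ is nondecreasing, with limit $q_\infty$. For every schedule, $\mathrm{MSE}(\mathbf x^T)$ converges in probability to a constant. The infimum of these constants over all schedules equals $1-q_\infty$. No first-order method has a smaller limiting error.*

**Theorem 3 (threshold).** *Let $\sigma_w=0$ and*
$$\delta_*=\sup_{0<q<1}\frac{q}{(1-q)I(q)} .$$

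1. *If $\delta>\delta_*$, then for every $\epsilon>0$ some schedule has limiting error at most $\epsilon$.*
2. *If $\delta<\delta_*$, there is $c>0$ such that, in case (I) with $\alpha$ small enough, every schedule and every first-order method has limiting error at least $c$.*
3. *For complex signals, $\delta_*\le\sqrt\pi/\Gamma(5/4)^2<2.16$.*

We emphasize three points.

1. The constant $\delta_*$ is the threshold of Bayes-optimal AMP. Its published numerical values are $1.13$ for real signals and $2.027$ for complex signals. The corresponding thresholds of AMP.A are $1.47$ and $2.48$.
2. Neither $q_\infty$ nor $\delta_*$ depends on $\psi$, $\beta$ or $\bar\eta$. A separation between these losses, or between (2)–(3) and AMP, must therefore restrict the schedule.
3. The theorems concern what schedules can achieve, and we do not propose ours for practical use. They are long, they contain steps with $\eta_t\mu_t>2$, and they amplify perturbations by a large factor that is independent of $n$. Recovery is to any fixed accuracy as $n\to\infty$, as in Ma, Xu and Maleki (2018).

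The proofs are in Appendices A–D.

## 4. Initialization and Intuition

### 4.1 Initialization

Without noise, a spectral initialization satisfying (4) exists for every $\delta>1$. We truncate the function of Mondelli and Montanari (2019). Let
$$g_1(y)=\frac{\min(y^2,c)-1}{\sqrt{2\delta/d}},\qquad \mathcal T=\frac{g_1}{1+g_1}.$$
At $\theta=1$ we have $g=g_1$. Since $\mathrm{Var}(|Z|^2)=2/d$, for large $c$ we get $\mathbb Eg^2<1/\delta$ and $\mathbb E[g(|Z|^2-1)]>1/\delta$. As $\theta$ increases, $|g|$ decreases to zero, so (4) holds at some $\theta>1$. Thus Theorem 3(1) needs no side information and no sample splitting.

### 4.2 Intuition of the schedule

There are two obstacles.

**Gradient descent has no memory.** Write $\mathbf v=\mathbf x-\mathbf x^0$ in (3). A step with small $\eta$ and large $\mu$ rescales $\mathbf v$. Suppose some block of steps adds a fixed vector $\mathbf u$ to any input. We can shrink the current state, move it next to $\mathbf u$, take one gradient step, move back and expand:
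$$\mathbf v\;\to\;\mathbf u-\eta\mathbf v\;\to\;\mathbf u-\eta\mathbf v-\eta\nabla L(\mathbf x^0+\mathbf u-\eta\mathbf v)\;\to\;\mathbf v+\nabla L(\mathbf x^0+\mathbf u-\eta\mathbf v).$$
For small $\eta$, this new block adds $\nabla L(\mathbf x^0+\mathbf u)$ to any input. Recursively, we reach the whole span of adaptively queried gradients. The compute–uncompute pattern is borrowed from Ben-Or and Cleve (1992).

**The amplitude gradient has the wrong nonlinearity.** It is affine in $y$, whereas Bayes-optimal AMP is not. However, for suitable $\mathbf u$, the vector $\mathbf A\mathbf A^\dagger\mathbf u$ is a multiple of $\mathbf u$ plus Gaussian noise. This multiple is the Onsager term that AMP subtracts. We use it to feed the output of $\psi$ back into its input, and we remove the noise by averaging. This generates every equivariant nonlinearity.

## 5. Future Work

We do not know whether Theorem 1 holds for (2) with $\beta=0$, because our proof keeps a copy of $\mathbf x^0$ in the momentum or in the regularizer. It would also be useful to know how short a nearly optimal schedule can be, and what is possible under the constraint $\eta_t\mu_t\le1$.

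## Appendix A. The Limit Model

### A.1 Construction and state evolution

For a sequence $\mathbf x=(\mathbf x(n))$ of random vectors in $\mathbb F^n$, put
$$[\![\mathbf x]\!]=\inf\{c:\ \mathbb P(\|\mathbf x(n)\|>c\sqrt n)\to0\}.$$
Let $\mathcal X$ be the real vector space on which this seminorm is finite. Define $\mathcal Y$ in the same way, with $m$ in place of $n$. A sequence of seminorm zero is *null*. Both spaces are complete, by a diagonal argument, and $\mathbf A,\mathbf A^\dagger$ act as bounded operators between them.

Take a probability space carrying $w$ and infinitely many independent standard Gaussians. The group $O(d)$ acts on all the Gaussians at once. The equivariant square-integrable $\mathbb F$-valued variables form a real Hilbert space with $\langle u,u'\rangle=\mathbb E[u\cdot u']$. For such variables $\mathbb E[\bar uu']$ is real.

We construct real Hilbert spaces $\mathcal E,\mathcal F$ and isometries $G:\mathcal E\to\mathcal F$ and $H:\mathcal F\to\mathcal E$.

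- Let $\mathcal E^{[0]}$ be spanned by a unit vector $x_*$. In case (I), add a unit vector $s$ with $\langle s,x_*\rangle=\alpha$.
- Define $G$ on $\mathcal E^{[k]}$ by sending each new orthonormal basis vector to a new standard Gaussian.
- Let $\mathcal F^{[k]}$ consist of the equivariant $L^2$ functions of $(w,G\mathcal E^{[k]})$.
- Let $\mathcal E^{[k+1]}=\mathcal E^{[0]}\oplus H\mathcal F^{[k]}$, where $H\mathcal F^{[k]}$ is an isometric copy extending the previous one.

Let $\mathcal E,\mathcal F$ be the closures of the unions. With $\kappa=\delta^{-1/2}<1$, set
$$Z=Gx_*,\qquad Y=|Z|+w,\qquad A=G+\kappa H^*,\qquad A^\dagger=G^*+\kappa H .$$
Then $H^*x_*=0$. The operator $W=A^\dagger A$ is invertible, since $\|Ax\|\ge(1-\kappa)\|x\|$.

The map $G$ sends orthogonal subspaces to independent families. Hence, for a closed subspace $E$,
$$u\text{ is a function of }(w,GE)\quad\Longrightarrow\quad G^*u\in E. \tag{6}$$

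The next lemma restates the conditioning argument of Bolthausen (2014) and Bayati and Montanari (2011). We include a proof that covers complex and discontinuous functions.

**Lemma 1.** *There are linear isometries $x\mapsto\mathbf x$ and $u\mapsto\mathbf u$ from $\mathcal E,\mathcal F$ into $\mathcal X,\mathcal Y$, modulo null sequences. They send $x_*\mapsto\mathbf x_*$ and, in case (I), $s\mapsto\mathbf x^0$. Moreover:*

*(a) $Ax\mapsto\mathbf A\mathbf x$ and $A^\dagger u\mapsto\mathbf A^\dagger\mathbf u$.*

*(b) In probability, $\mathbf x^{\mathsf H}\mathbf x'/n\to\langle x,x'\rangle$. The empirical law of $(\mathbf u_1,\dots,\mathbf u_k,\mathbf y)$ converges in probability, in Wasserstein-2 distance, to the law of $(u_1,\dots,u_k,Y)$.*

*(c) Let $f$ be Borel, equivariant, of linear growth, and almost surely continuous at $(u,Y)$, where $u=(u_1,\dots,u_k)$. Then $f(u,Y)\mapsto f(\mathbf u,\mathbf y)$. Also $[\![f(\mathbf u',\mathbf y)-f(\mathbf u,\mathbf y)]\!]\to0$ as $[\![\mathbf u'-\mathbf u]\!]\to0$.*

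*Proof.* A *program* is a sequence of operations as in Definition 1, with Lipschitz functions. It starts from $\mathbf x_*$, and also from $\mathbf x^0$ in case (I). Its first step computes $\mathbf A\mathbf x_*$ and $\mathbf y$. We run the same program in the model and prove (b) by induction. Null changes are harmless, because all operations are Lipschitz.

Let $E$ and $F$ be the spans of the model vectors already multiplied by $A$ and by $A^\dagger$. Choose orthonormal bases $(e_i)$ and $(f_j)$ for them. By (6) and induction, all variables produced in $\mathcal F$ are functions of $(w,GE)$, and all vectors produced in $\mathcal E$ lie in $\mathcal E^{[0]}+HF$. Given the past, $\mathbf A$ is a fresh Gaussian matrix between the orthogonal complements of the vectors already multiplied.

Consider a new product $Ax$. By linearity, assume $x\perp E$. If $x=0$, then $\mathbf x$ is null, and we replace the product by zero without querying $\mathbf A$. Otherwise Gaussian conditioning gives, up to a null sequence,
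$$\mathbf A\mathbf x=\sum_j\langle A^\dagger f_j,x\rangle\mathbf f_j+\|x\|\boldsymbol\xi,$$
where $\boldsymbol\xi$ is a fresh standard Gaussian vector. Since $G^*f_j\in E$ and $H^*x\in F$, the sum corresponds to $\kappa H^*x$. The last term corresponds to $Gx$, which is independent of the past.

Similarly, for $u\perp F$,
$$\mathbf A^\dagger\mathbf u=\sum_i\langle Ae_i,u\rangle\mathbf e_i+\kappa\|u\|\boldsymbol\xi'$$
up to a null sequence. The sum corresponds to $G^*u$. The last term corresponds to $\kappa Hu$, which is orthogonal to all earlier vectors. The law of large numbers propagates (b).

This defines the isometries on vectors produced by programs. If $x$ and $u$ are such vectors, so are $H^*x\in F$ and $G^*u\in E$, and hence so are $Gx$ and $Hu$. Equivariant Lipschitz functions of $Y$ and finitely many Gaussians are dense in $\mathcal F^{[k]}$. By induction on $k$, program vectors are therefore dense. The isometries and properties (a), (b) extend by completeness.

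For (c), each real coordinate of $f$ lies between Lipschitz functions $f^-\le f\le f^+$ with $\mathbb E(f^+-f^-)^2(u,Y)\le\epsilon^2$. These are obtained from inf- and sup-convolutions and dominated convergence. By (b), for that coordinate,
$$[\![f(\mathbf u',\mathbf y)-f^+(\mathbf u,\mathbf y)]\!]\le\epsilon+C_\epsilon[\![\mathbf u'-\mathbf u]\!].$$
This proves the continuity claim. It also gives $[\![(f-\tilde f)(\mathbf u,\mathbf y)]\!]=\|(f-\tilde f)(u,Y)\|$ for every Lipschitz $\tilde f$. Approximating $f$ by equivariant Lipschitz $\tilde f$ finishes the proof. ∎

### A.2 The initial estimate

We use one published spectral fact (Lu & Li, 2020; Mondelli & Montanari, 2019, Lemma 2 and its real counterpart). For $\mathcal T$ as in (S), the second largest eigenvalue of $\mathbf D$ converges to the minimum over $\theta'>\max\mathcal T$ of
$$\Psi(\theta')=\theta'\Big(\frac1\delta+\mathbb E\frac{\mathcal T(Y)}{\theta'-\mathcal T(Y)}\Big).$$

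The next lemma is the decoupling relation of Ma, Xu and Maleki (2018), which Mondelli and Venkataramanan (2021) made rigorous for real signals.

**Lemma 2.** *In both cases, $\mathbf x^0$ is the image of a unit vector $s\in\mathcal E$ with $\langle s,x_*\rangle=\alpha\in(0,1)$ and*
$$H^*s=\kappa^{-1}gGs,\qquad As=(1+g)Gs .$$
*In case (S), $A^\dagger(gGs)=(\mathbb Eg+\kappa^2)s$.*

*Proof.* Case (I) is immediate. In case (S), the map $r\mapsto\kappa^{-1}H(gGr)$ on $x_*^\perp$ has norm $(\delta\mathbb Eg^2)^{1/2}<1$. So $r=\kappa^{-1}H(gG(x_*+r))$ has a solution, and it is nonzero. Let $s$ be $x_*+r$, normalized. The two displayed identities follow.

By (6) and (4),
$$G^*(gGs)=(\mathbb Eg)s+\alpha\kappa^2x_*,\qquad \kappa H(gGs)=\kappa^2(s-\alpha x_*).$$
Adding these gives the last claim. Since $\mathcal T(Y)(1+g)=\theta g$, we obtain $A^\dagger(\mathcal T(Y)As)=\Psi(\theta)s$. By Lemma 1, $\mathbf D\mathbf s-\Psi(\theta)\mathbf s$ is null.

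Now $\Psi'(\theta)=1/\delta-\mathbb Eg^2>0$, so $\Psi(\theta)$ exceeds the limit of the second eigenvalue. Hence $\mathbf s$ is aligned with the top eigenvector up to a null sequence. The phase convention identifies it with $\mathbf x^0$. ∎

The variable $g$ is bounded, and $1+g$ is bounded away from zero. By (4), $g$ is either zero or nonconstant.

### A.3 Depth

Define
$$E_0=\mathrm{span}(x_*,s),\qquad \mathcal G_k=\sigma(w,GE_k),\qquad E_{k+1}=E_0+HF_k,$$
where $F_k$ is the $\mathcal G_k$-measurable part of $\mathcal F$. The *depth* of a vector is the least $k$ for which it lies in $E_k$, or in $F_k$. By (6) and Lemma 2,
$$G^*F_k\subset E_k,\qquad H^*E_0\subset F_0,\qquad H^*E_{k+1}\subset F_k .$$
So $AE_k\subset F_k$ and $A^\dagger F_k\subset E_{k+1}$. Furthermore,
$$x\perp E_k\ \Rightarrow\ Gx\text{ is independent of }\mathcal G_k,\qquad u\perp F_k\ \Rightarrow\ Hu\perp E_{k+1}. \tag{7}$$

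Write $\nabla L(x)=A^\dagger\varphi(Ax,Y)$. Call $x$ *regular* if $\varphi$ is almost surely continuous at $(Ax,Y)$.

**Lemma 3.** *If $x=s$, or if $x$ has finite depth at least one, then $x$ is regular. The depth of $\nabla L(x)$ exceeds that of $x$ by exactly one.*

*Proof.* Suppose $x$ has depth $k\ge1$. Given $\mathcal G_{k-1}$, the variable $Ax$ is a nondegenerate Gaussian, so $x$ is regular. The variable $u=\varphi(Ax,Y)=Ax+O(1+|Y|)$ is conditionally unbounded. It therefore has a nonzero component $u'$ orthogonal to $F_{k-1}$. Then $A^\dagger u-\kappa Hu'\in E_k$ and $Hu'\perp E_k$.

For $x=s$, the variable $As$ is a nondegenerate Gaussian given $(Z,w)$, so $s$ is regular. Let $u=\varphi(As,Y)$ and suppose $A^\dagger u\in E_0$. Then $Hu\in E_0$, and applying $H^*$ gives $u=cgGs$ for a constant $c$. But $u=(1+g)Gs+O(1+|Y|)$, so $1+g=cg$ almost surely. This is impossible when $g$ is zero or nonconstant. ∎

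## Appendix B. What Schedules Can Do

In this appendix all vectors belong to $\mathcal X$, and distances are measured by $[\![\cdot]\!]$.

A *state* is $\mathbf x^t$ for (3), and $(\mathbf x^t,\mathbf x^{t-1})$ for (2). Correspondingly, put $X(\mathbf v)=\mathbf x^0+\mathbf v$ or $X(\mathbf v)=(\mathbf x^0+\mathbf v,\mathbf x^0)$. Both algorithms start at $X(0)$.

Let $\Gamma(\mathbf v)=\nabla L(\mathbf x^0+\mathbf v)$ and $\mathbf W=\mathbf A^\dagger\mathbf A$. By Assumption 1,
$$[\![\Gamma(\mathbf v)-\mathbf W\mathbf v]\!]\le C_0\quad\text{for all }\mathbf v. \tag{8}$$

Call a map $\Phi(\mathbf v)=a\mathbf v+\mathbf u$ *attainable* if the following holds. For all $R,\epsilon>0$, there are a schedule and $r>0$ such that, whenever $[\![\mathbf v]\!]\le R$, the schedule takes every state within $r$ of $X(\mathbf v)$ to within $\epsilon$ of $X(\Phi(\mathbf v))$. Compositions of attainable maps are attainable, as one sees by choosing the later schedule first.

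**Lemma 4.** *Every dilation $\mathbf v\mapsto a\mathbf v$ with $a\neq0$ is attainable. For (2), every invertible real $2\times2$ matrix acting on the state can be approximated uniformly on bounded sets.*

*Proof.* Fix $a\le1$, take $\mu=(1-a)/\eta$, and let $\eta\to0$. By (8), one step of (3) converges to $\mathbf v\mapsto a\mathbf v$ uniformly on bounded sets. Every nonzero real number is a product of two nonzero numbers that are at most one. This settles (3).

One step of (2) converges in the same way to
$$N_a=\mathrm{diag}(a,1)\,N,\qquad N=\begin{pmatrix}1+\beta&-\beta\\1&0\end{pmatrix}.$$
Let $\mathfrak S$ be the semigroup generated by the $N_a$ with $0\ne a\le1$. We show that $\mathfrak S=GL_2(\mathbb R)$.

Put $a_0=\beta/(1+\beta)^2$ and $\tau=\beta/(1+\beta)$. The matrix $N_{a_0}$ has trace $\tau$ and determinant $\tau^2$, so $N_{a_0}^3=-\tau^3I$. Hence
$$N_aN_{a_0}^2=-\tau^3\,\mathrm{diag}(a/a_0,1).$$
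Multiplying two such matrices gives $\tau^6\mathrm{diag}(c,1)\in\mathfrak S$ for every $c\ne0$.

Modulo scalars, $\mathfrak S$ is therefore a group containing $N$ and all invertible diagonal matrices. The matrix $N\,\mathrm{diag}(2,1)N^{-1}$ is upper triangular and not diagonal. Together with the diagonal matrices, it generates the upper triangular group. Since $N$ is not upper triangular, the Bruhat decomposition gives all of $PGL_2(\mathbb R)$.

In particular, $\mathfrak S$ contains a nonzero multiple $N'$ of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The square of $\tau^6\mathrm{diag}(c,1)N'$ is $cI$ times a fixed nonzero constant. So $\mathfrak S$ contains all nonzero scalars, and $\mathfrak S=GL_2(\mathbb R)$.

Finally, $X(\mathbf v)\mapsto X(a\mathbf v)$ is given by the matrix $\left(\begin{smallmatrix}a&1-a\\0&1\end{smallmatrix}\right)$. ∎

Let $\mathcal A$ be the set of $\mathbf u$ for which $\mathbf v\mapsto\mathbf v+\mathbf u$ is attainable. It is closed. By composition and by conjugation with dilations, it is a linear subspace.

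**Lemma 5.** *We have $\mathbf W\mathcal A\subset\mathcal A$. If $\mathbf u\in\mathcal A$ and $\Gamma$ is continuous at $\mathbf u$, then $\Gamma(\mathbf u)\in\mathcal A$.*

*Proof.* We claim that $\mathbf h\in\mathcal A$ whenever, for every $\epsilon>0$, there are $\mathbf u\in\mathcal A$ and $\lambda,\rho>0$ with
$$[\![\lambda^{-1}\Gamma(\mathbf v')-\mathbf h]\!]\le\epsilon\quad\text{whenever}\quad[\![\mathbf v'-\mathbf u]\!]\le\rho .$$
The second assertion is the case $\lambda=1$. For the first, given $\mathbf u'\in\mathcal A$, take $\mathbf u=\lambda\mathbf u'$ with $\lambda$ large and use (8).

To prove the claim, fix $R,\epsilon$ and the corresponding $\mathbf u,\lambda,\rho$. Choose $\eta\le\bar\eta$ so small that $\zeta=\eta\lambda$ satisfies $\zeta(R+\epsilon)\le\rho$. The schedule has three blocks.

We choose the last block first. It attains $\mathbf v''\mapsto(\mathbf u-\mathbf v'')/\zeta$ with accuracy $\epsilon$, on the ball of radius $[\![\mathbf u]\!]+\zeta(R+[\![\mathbf h]\!]+2\epsilon)$. Let $r'$ be its input tolerance.

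The first block attains $\mathbf v\mapsto\mathbf u-\zeta\mathbf v$. For (2), it then applies $N^{-1}$, so that $(\mathbf z^t,\mathbf x^t)$ approximates $X(\mathbf u-\zeta\mathbf v)$. We make its total error at most $\min(r',\zeta\epsilon)$.

The middle block is one step with parameters $(\eta,0)$. It evaluates $\Gamma$ at a point $\mathbf v'$ within $\zeta\epsilon$ of $\mathbf u-\zeta\mathbf v$, and hence within $\rho$ of $\mathbf u$. The resulting state is within $r'$ of $X(\mathbf v'')$, where
$$\mathbf v''=\mathbf v'-\eta\Gamma(\mathbf v'),\qquad [\![\mathbf v''-\mathbf u+\zeta(\mathbf v+\mathbf h)]\!]\le2\zeta\epsilon .$$
The last block therefore ends within $3\epsilon$ of $X(\mathbf v+\mathbf h)$. ∎

## Appendix C. The Span of the Gradients

Let $V_0=\mathbb Rs$. Let $U_k$ consist of the elements of $\mathcal F$ that are functions of $(Y,GV_k)$, and put
$$V_{k+1}=\overline{\mathbb Rs+A^\dagger U_k},\qquad \mathcal V=\overline{\textstyle\bigcup_kV_k}.$$
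These spaces increase with $k$.

**Proposition 1.** *Let $V\subset\mathcal E$ be a closed subspace with $WV\subset V$. Suppose that $\nabla L(s+v)\in V$ whenever $v\in V$ and $s+v$ is regular. Then $\mathcal V\subset V$.*

*Proof.* Define
$$U=\{u\in\mathcal F:A^\dagger u\in V\},\qquad K=\{Av:\ v\in V\text{ has finite depth and }Av\text{ has all moments}\}.$$
Then $U$ is a closed subspace, and $K$ is a linear subspace of $U$.

We will use the following *averaging principle*. Suppose $u_k\in U$ have finite depth, are bounded in $L^2$, and satisfy $\mathbb E[u_k\mid\mathcal G_k]=u$ for all large $k$. Then $u_k\to u$ weakly, so $u\in U$.

**Step 1: $K$ contains fresh Gaussians.** We show that for every $k$, there is a unit vector $e\perp E_k$ of finite depth with $\xi_k:=Ge\in K$.

Put $J=HG$ and $\Pi=HH^*$. Then
$$W=I+\kappa(J+J^*)+\kappa^2\Pi,\qquad J^*J=I,\qquad \Pi J=J,\qquad J^*\Pi=J^* .$$
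By (7), $J$ maps $E_j^\perp$ into $E_{j+1}^\perp$. Also $J^*E_{j+1}\subset E_j$ and $J^*E_0\subset E_0$, and $\Pi E_j\subset E_j$ for $j\ge1$. So $W$ raises any positive depth by exactly one.

By Lemma 3, the vector $x=\nabla L(s)\in V$ has depth one. Thus $\mathrm{span}\{W^jx:j\geq0\}$ is an infinite-dimensional subspace of $V$.

Let $\mathcal B$ be the span of all $J^{*i}z$ and $\Pi J^{*i}z$, where $i\ge0$ and $z\in\mathbb Rx+E_0+JE_0$. It is a finite-dimensional subspace of $E_1$, invariant under $J^*$ and $\Pi$. Put $\mathcal N=\mathcal B\ominus E_0$. The algebraic sum
$$\mathcal L=E_0+\sum_{j\ge0}J^j\mathcal N$$
is invariant under $J$, $J^*$ and $\Pi$, so it contains every $W^jx$.

The subspace $\sum_{j>k}J^j\mathcal N$ has finite codimension in $\mathcal L$. It therefore contains a nonzero $v\in V$. We can write $v=Jv'$, with both $v$ and $v'$ orthogonal to $E_k$. Then $Av=G(v+\kappa v')$, and $v+\kappa v'\ne0$ because $\kappa<1$. Normalizing gives $e$.

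**Step 2: smoothing.** For a standard Gaussian $\xi$ and $t>0$, let $\psi_t(p,y)=\mathbb E\psi(p+\sqrt t\xi,y)$. This function is smooth and equivariant in $p$, and
$$\psi_t(0,y)=0,\qquad |D_p^j\psi_t(p,y)|\le C_j(1+|y|)t^{-j/2}. \tag{9}$$

Let $v\in V$ have finite depth, and put $p=A(s+v)$. For large $k$, Lemma 3 and the hypothesis give $\varphi(p+\sqrt t\xi_k,Y)\in U$. By averaging, $p-\psi_t(p,Y)\in U$.

Take $v=0$ and let $t\to\infty$. By (9), $As\in U$, which means $Ws\in V$. Since $W^{-1}$ is a norm limit of polynomials in $W$, we get $s\in V$. Consequently
$$\psi_t(p,Y)\in U\qquad\text{for all }p\in K,\ t>0. \tag{10}$$

**Step 3: polynomials.** Consider random polynomial maps $Q:\mathbb R^d\to\mathbb R^d$ of bounded degree, whose coefficients have all moments and are $\mathcal G_k$-measurable for some $k$. Let $\mathcal Q$ be the vector space of those with $Q(p)\in U$ for every $p\in K$. Since $K$ is linear, polarization gives
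$$D^jQ(p)[p_1,\dots,p_j]\in U\qquad\text{for }Q\in\mathcal Q\text{ and }p,p_1,\dots,p_j\in K.$$

Put $P_r(p)=|p|^{2r}p$. Then $\Delta P_{r+1}$ is a positive multiple of $P_r$. By equivariance, the Taylor series of $\psi_t$ at zero has the form $\sum_rc_r(t,y)P_r(p)$. Apply (10) to $\epsilon p$ and extract successive powers of $\epsilon$, using (9) to bound the remainders in $L^2$. This gives $c_r(t,Y)P_r\in\mathcal Q$.

By the heat equation, $\partial_tc_j$ is a positive multiple of $c_{j+1}$. By (9), $|c_j|\le C_j'(1+|y|)t^{-j-1/2}$. Integrating $r$ times from $t$ to $\infty$ yields
$$c_0(t,Y)P_r\in\mathcal Q\qquad\text{for all }r\ge0,\ t>0. \tag{11}$$

**Step 4: feedback.** Call a random symmetric matrix $M$ a *multiplier* if the map $p\mapsto Mp$ belongs to $\mathcal Q$. We claim that
$$Q\in\mathcal Q,\quad M\text{ a multiplier}\qquad\Longrightarrow\qquad\sum_{i,j}M_{ij}\partial_i\partial_jQ\in\mathcal Q. \tag{12}$$

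Fix $p\in K$. Take $k$ so large that $p$, $Q$ and $M$ are $\mathcal G_k$-measurable, and let $\xi=\xi_k=Ge$. Put
$$u=M\xi-c\xi\in U,\qquad c=\mathbb E\,\mathrm{tr}M/d.$$
The choice of $c$ gives $\langle u,Ge\rangle=0$. For $x\perp e$, the variable $\xi$ is independent of $(M,Gx)$, so $\langle u,Gx\rangle=0$. Thus $G^*u=0$, and
$$\kappa^{-2}AA^\dagger u=u+\kappa^{-1}GHu\in K .$$

Since $u\perp F_k$, (7) gives $Hu\perp E_k$. Let $e'$ be the component of $\kappa^{-1}Hu$ orthogonal to $e$. Adding a multiple of $\xi\in K$ to the last display, we find $M\xi+Ge'\in K$. The centered Gaussian $Ge'$ is independent of $(\mathcal G_k,\xi)$, and its variance is bounded uniformly in $k$.

Therefore $D^2Q(p)[M\xi+Ge',\xi]$ lies in $U$ and is bounded in $L^2$. Its conditional expectation given $\mathcal G_k$ is $d^{-1}\sum M_{ij}\partial_i\partial_jQ(p)$. Averaging proves (12).

**Step 5: arbitrary functions of $Y$.** Let $\mathcal H=\{c_0(t,Y):t>0\text{ rational}\}$. By (11), $hI$ is a multiplier for each $h\in\mathcal H$. Applying (12) $l$ times to $h_0P_{r+l}$ gives
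$$h_0h_1\cdots h_lP_r\in\mathcal Q\qquad\text{for all }h_0,\dots,h_l\in\mathcal H.$$

Gaussian integration by parts gives $c_0(t,y)=t^{-1/2}\mathbb E[\xi\cdot\psi(\sqrt t\xi,y)]$. In polar coordinates this is a Laplace transform of the radial profile of $\psi(\cdot,y)$, so it determines that profile. By Assumption 1(3), the countable family $\mathcal H$ separates values of $Y$, and hence generates $\sigma(Y)$. Its members vanish simultaneously for at most one value of $Y$, which has probability zero.

Let $u\in\mathcal F$ be orthogonal to $U$, let $p\in K$, and put $f=\mathbb E[u\cdot P_r(p)\mid Y]$. Then $\mathbb E[fh_0h_1\cdots h_l]=0$ for all choices in $\mathcal H$. Each $h_j$ is $O(1+|Y|)$, and $Y$ has Gaussian tails. So the function
$$\lambda\mapsto\mathbb E\big[fh_0e^{\mathrm i\sum_j\lambda_jh_j}\big]$$
is entire, and all its Taylor coefficients vanish. It follows that $fh_0=0$ for every $h_0\in\mathcal H$, so $f=0$. We conclude that
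$$b(Y)P_r\in\mathcal Q\qquad\text{for every bounded Borel }b.$$

**Step 6: all equivariant monomials.** We now have $P_1\in\mathcal Q$. For $p\in K$, polarization shows that $M=DP_1(p)=|p|^2I+2pp^{\mathsf T}$ is a multiplier. Moreover,
$$\sum_{i,j}M_{ij}\partial_i\partial_jP_1(z)=2(\mathrm{tr}M)z+4Mz .$$
By (12), $(\mathrm{tr}M)I=(d+2)|p|^2I$ is a multiplier. Hence so is $(p\cdot p')I$ for all $p,p'\in K$. Applying (12) $l$ times to $b(Y)P_l$ shows that $U$ contains every *monomial*
$$b(Y)\,(p_1\cdot p_1')\cdots(p_l\cdot p_l')\,p,\qquad p,p_i,p_i'\in K .$$
Let $\mathcal P\subset U$ be their span. It contains $K$, and it is closed under forming monomials of its own elements. Its elements have finite depth and all moments.

**Step 7: conclusion.** Let
$$\mathcal D=\{x\in V\text{ of finite depth}:\ Gx\in\mathcal P,\ H^*x\in\mathcal P\}.$$
Since $As\in K$, Lemma 2 shows that $s\in\mathcal D$.

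Let $u$ be a monomial in $Gx_1,\dots,Gx_j$ with $x_i\in\mathcal D$. Then $u\in\mathcal P$, so $x=A^\dagger u\in V$. By (6), $G^*u\in\mathrm{span}(x_*,x_1,\dots,x_j)$. Hence
$$H^*x=H^*G^*u+\kappa u\in\mathcal P .$$
It follows that $Ax=Gx+\kappa H^*x$ has all moments, so $Ax\in K$. Then $Gx\in\mathcal P$, and $x\in\mathcal D$.

Polynomials in finitely many Gaussians, with bounded functions of $Y$ as coefficients, are dense in the corresponding $L^2$ space. Averaging over $O(d)$ shows that the equivariant ones are dense in its equivariant part. By the first fundamental theorem of invariant theory for $O(d)$, these are sums of monomials.

Thus $V_k\subset\overline{\mathcal D}$ implies $A^\dagger U_k\subset\overline{\mathcal D}$. By induction, $\mathcal V\subset\overline{\mathcal D}\subset V$. ∎

## Appendix D. Proofs of the Theorems

### D.1 Proof of Theorem 1

By Lemma 2, $H^*V_0\subset U_0$. For $u\in U_k$, (6) gives $G^*u\in V_k+\mathbb Rx_*$. By induction, $H^*V_k\subset U_k$, and so $AV_k\subset U_k$. Lemma 1 then shows that the output of every first-order method is the image of some $\hat x\in\mathcal V$.

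Let $V$ be the set of $v\in\mathcal E$ whose image lies in $\mathcal A$. By Lemmas 1 and 5, it satisfies the hypotheses of Proposition 1. So for every $\hat x\in\mathcal V$, translation by $\hat{\mathbf x}-\mathbf x^0$ is attainable. Applying this translation to the initial state $X(0)$ proves the theorem. ∎

### D.2 Proof of Theorem 2

Run any schedule in the model. Since $\eta_t>0$, Lemma 3 and induction show that the point at which step $t$ evaluates the gradient has depth $t$ and is regular. By Lemma 1, $\mathbf x^T$ is the image of some $x\in\mathcal V$, and its error converges to $\min_\pm\|x\mp x_*\|^2$.

By D.1, every element of $\mathcal V$ can be approximated by a schedule. The infimum of the errors is therefore $\mathrm{dist}(x_*,\mathcal V)^2$, and the same number bounds the error of every first-order method from below.

Let $q_k$ be the squared norm of the projection $\hat x_k$ of $x_*$ onto $V_k$. This sequence is nondecreasing, and $\mathrm{dist}(x_*,\mathcal V)^2=1-\lim q_k$. It remains to verify (5).

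We have $q_0=\alpha^2<1$. Suppose $q_k<1$, and put $\omega=G\hat x_k$. Then $Z-\omega$ is independent of $(w,GV_k)$. Hence
$$h_k:=\frac{\mathbb E[Z-\omega\mid Y,GV_k]}{1-q_k}=\frac{\mathbb E[Z-\omega\mid Y,\omega]}{1-q_k}\in U_k,\qquad\|h_k\|^2=I(q_k).$$
For $u\in U_k$, the vector $G^*u$ lies in $V_k\oplus\mathbb R(x_*-\hat x_k)$, and its coefficient on $x_*-\hat x_k$ is $\langle u,h_k\rangle$. Thus, modulo $V_k$,
$$A^\dagger u\equiv\Lambda_ku:=\langle u,h_k\rangle x_*+\kappa Hu .$$
For $j<k$ and $u\in U_j$, the difference $\Lambda_ju-\Lambda_ku$ is a multiple of $x_*$ lying in $V_k$, so it is zero. By induction,
$$V_{k+1}=\mathbb Rs+\Lambda_kU_k.$$

Write the elements of $V_{k+1}$ as $ax_*+r$ with $r\perp x_*$. Then $q_{k+1}/(1-q_{k+1})=\sup a^2/\|r\|^2$. On $\Lambda_kU_k$, this supremum equals $\|h_k\|^2/\kappa^2=\delta I(q_k)$.

In case (I), $s-\alpha x_*$ is orthogonal to $H\mathcal F$. By Cauchy–Schwarz, including $s$ adds exactly $\alpha^2/(1-\alpha^2)$. In case (S), Lemma 2 shows that $\Lambda_0(gGs)$ is a nonzero multiple of $s$, so including $s$ adds nothing. This proves (5), and also shows $q_{k+1}<1$. ∎

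### D.3 Proof of Theorem 3

**Part 1.** By (5), each iteration multiplies $q_k/(1-q_k)$ by at least $\delta/\delta_*>1$. So $q_\infty=1$, and Theorem 2 applies.

**Part 2.** We first show that $I$ is nondecreasing. Realize $Z=B_1$ and $\omega=B_q$ with a Brownian motion $B$, and let
$$h^{(q)}=\frac{\mathbb E[B_1-B_q\mid B_q,Y]}{1-q}.$$
For $q<q'$, the Markov property and the Brownian bridge formula give $\mathbb E[h^{(q')}\mid B_q,Y]=h^{(q)}$. Jensen's inequality yields $I(q)\le I(q')$.

If $\delta<\delta_*$, choose $\bar q<1$ with $\delta I(\bar q)<\bar q/(1-\bar q)$. For small $\alpha$, we have $q_0\le\bar q$ and $\gamma+\delta I(\bar q)\le\bar q/(1-\bar q)$. By induction, $q_k\le\bar q$ for all $k$. Take $c=1-\bar q$.

**Part 3.** Put $v=1-q$, and use the test function
$$u=(Y^2-|\omega|^2-v)\,\frac{\omega}{|\omega|^{3/2}} .$$
We have $Y^2-|\omega|^2-v=2\sqrt v\,\omega\cdot\xi+v(|\xi|^2-1)$, and $|\omega|^2/q$ is a unit exponential variable. Therefore
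$$\mathbb E[u\cdot(Z-\omega)]=v\,\mathbb E|\omega|^{1/2}=vq^{1/4}\Gamma(5/4),\qquad \mathbb E|u|^2=\mathbb E\frac{2v|\omega|^2+v^2}{|\omega|}=\frac{\sqrt\pi\,v}{\sqrt q}.$$
Since $u$ is a function of $(\omega,Y)$, Cauchy–Schwarz gives $v^2I(q)\ge qv\,\Gamma(5/4)^2/\sqrt\pi$. Hence $\delta_*\le\sqrt\pi/\Gamma(5/4)^2$. ∎
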